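# Decentralized Adaptive Tracking of Strictly Feasible Trajectories for Collaborative Manipulation under Actuator Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a team of robots with limited actuators that must steer a frictionless rigid payload along a smooth, bounded trajectory in $SE(3)$. The robots share a clock and a measurement of the payload state, and exchange nothing else. Each knows its own convex input set, but not the payload's inertia, the wrench its input produces, or the number and limits of its teammates. We propose a sampled, switching adaptive controller in which the tracking error serves as a common price, and each robot learns its effect from a probing sequence uncorrelated with those of the others. Suppose the required wrench eventually stays inside the team's joint wrench set by some positive margin, and the team can apply a small torque in every direction. We show that, from every initial state, no limit is violated and the state, inputs and estimates remain bounded. With bounded gain and sampling rate, the error at the sampling instants falls below any prescribed tolerance. If the gain and sampling rate grow without bound, however slowly, the error tends to zero and the inputs converge to the optimal constrained load distribution. Conversely, even a centralized controller with an exact model cannot track asymptotically unless the distance from the required wrench to the joint wrench set tends to zero.

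## I. Introduction

The usual reason to assign several robots to one payload is that no single robot is strong enough. A controller for such a team should therefore be able to use the team's combined strength. This depends on geometry as well as magnitude: two robots with weak wrists can turn a long beam by pushing in opposite directions, but only if each knows which way to push.

Culbertson, Slotine and Schwager [1] studied robots that share a state measurement but know neither the payload's inertia nor their grasp points. Their main result [1, Theorem 2] asserts bounded signals and convergence to the desired trajectory from almost all initial conditions. It requires every agent to be able to apply an arbitrary force and torque, and they leave actuator limits as an open problem.

We solve this problem for strictly feasible trajectories, using the same measurements. Call the set of total wrenches that the agents can jointly produce the *capacity* of the team. We assume that the desired trajectory is smooth and bounded, that its wrench eventually lies inside the capacity by an unknown positive margin, and that the team can apply a small torque in every direction. The last two assumptions hold automatically in the setting of [1]. Each agent also needs private random numbers or a distinct serial number. Theorem 2 then improves on [1, Theorem 2] in four ways.

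1. **Actuator limits.** Each input stays in a closed convex set containing zero. The feasibility condition is necessary up to the boundary of the capacity (Theorem 3).
2. **General grasps.** The linear map from an agent's input to its wrench is arbitrary and unknown. An agent may be a one-way thruster pointing in an unknown direction.
3. **Every initial state.** There is no exceptional attitude and no bound on the initial velocity.
4. **Individual convergence.** In the asymptotic version of the controller, each agent's estimate converges to its true value, and its input converges to the one a fully informed central optimizer would assign.

These gains have a cost. The controller of [1] is smooth and has fixed gains. Ours switches finitely often, and its asymptotic version needs a gain and sampling rate that tend to infinity. When both stay bounded we obtain a prescribed accuracy instead. Also, translation is left uncontrolled while the attitude is being acquired, so transients can be large. Our results are theoretical, and we report no experiments.

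## II. Prior Work

Decentralized adaptive manipulation with known grasp geometry is studied in [2], [3]. The authors of [1] extend the Slotine–Li controller [4] to unknown grasp points, and [5] applies this approach to hexarotors and space tugs. The analyses in [1], [5] impose no input limits. Other work identifies the payload and the grasps over a communication network [6], [7].

Several authors do treat limits. In [8], a quadratic program distributes an adaptive wrench command among legged robots. Centralized adaptive allocation with saturating actuators is developed in [9], and global tracking for a single vehicle by saturated hybrid feedback in [10]. Funnel controllers handle input constraints either under feasibility conditions that restrict the initial data [11], or by widening the funnel during saturation [12].

After [1], the closest work is that of Yan, Stouraitis and Vijayakumar [13], whose decentralized adaptive controller is Lyapunov stable under heterogeneous actuation constraints. We know of no earlier decentralized controller that, without knowledge of the inertia or the grasps, guarantees tracking throughout the interior of the capacity from every initial state.

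Our design borrows several ideas. Agents respond to a price as in dual decomposition [14], and our bound on the price resembles the stability proof for max-weight scheduling [15]. The estimator draws on simultaneous perturbation [16], diminishing excitation [17], and probing within a short sampling period [18]. Asymptotic tracking with an unbounded gain and a bounded input appears in [19]. Restarting when a performance test fails follows switching adaptive control [20], and we slow the reference using the scaling law of [21]. Our composite error is a body-frame version of the one in [1], which is adapted from [22].

## III. Problem Statement

Consider a rigid body with mass $m$ and inertia matrix $J\succ0$ about its center of mass, in a uniform gravitational field $g$, possibly zero. A measurement point is fixed in the body at $r_p$ from the center of mass. We write $x$ for the world position of this point, $R\in SO(3)$ for the attitude, and $\omega$ for the body-frame angular velocity.

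Agent $i\in\{1,\dots,N\}$ chooses an input $u_i\in U_i\subset\mathbb R^{p_i}$. The set $U_i$ is closed and convex, contains $0$, and has nonempty interior. It may be unbounded, and $0$ may lie on its boundary. The total force and torque about the center of mass, in the body frame, are
$$w=(F,M)=\sum_{i=1}^N G_iu_i,$$
where the $G_i\in\mathbb R^{6\times p_i}$ are arbitrary constant matrices. The model of [1], with agent $i$ attached at $r_i$ from the measurement point, is the case
$$U_i=\mathbb R^6,\qquad G_i=\begin{bmatrix}I&0\\(r_p+r_i)^\times&I\end{bmatrix}.\tag{1}$$

Let $(x_d,R_d)$ be the desired trajectory, with $\dot R_d=R_d\omega_d^\times$, and let $\vartheta(\cdot)\in[0,\pi]$ denote the angle of a rotation. The tracking error is
$$E=\max\{|x-x_d|,\ |\dot x-\dot x_d|,\ \vartheta(R_d^TR),\ |\omega-\omega_d|\}.$$

**Problem 1.** Every agent has access to the time, the state $(x,R,\dot x,\omega)$, and the desired trajectory up to the present. Agent $i$ also knows $U_i$. No agent knows $m$, $J$, $r_p$, $g$, $N$, any $G_j$, or another agent's input or input set. Find a law for each agent that keeps $u_i\in U_i$ and drives $E$ to zero.

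## IV. Preliminaries

### A. $SO(3)$ and Other Notation

We use $|\cdot|$ for the Euclidean norm and its induced matrix norm, and set $|v|_J=(v^TJv)^{1/2}$. Projection onto $U_i$ is denoted $\Pi_i$, and projection onto the centered ball of radius $\kappa$ is denoted $\operatorname{sat}_\kappa$. Both maps are 1-Lipschitz and fix $0$.

Let $v^\times$ be the cross-product matrix of $v$, let $(\cdot)^\vee$ be the inverse map, and let $\mathbb P_a(A)=\frac12(A-A^T)$. Given a second attitude trajectory with $\dot R_r=R_r\omega_r^\times$, put $R_e=R_r^TR$, so that
$$\dot R_e=R_e\omega^\times-\omega_r^\times R_e.\tag{2}$$
If $R_e$ has angle $\vartheta\in(0,\pi)$ and unit axis $a$, then $\mathbb P_a(R_e)^\vee=a\sin\vartheta$. Differentiating $\operatorname{tr}R_e=1+2\cos\vartheta$ gives $\dot\vartheta=a^T(\omega-\omega_r)$. Hence, at almost every time at which $\vartheta\le\pi/2$,
$$\dot\vartheta\le-\tfrac12\vartheta+|\omega-\omega_r+\mathbb P_a(R_e)^\vee|.\tag{3}$$

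### B. Probing Sequences

Agent $i$ holds a sequence $\eta_{i,0},\eta_{i,1},\ldots\in U_i$ with $|\eta_{i,n}|\le1$, and a bounded sequence $\chi_{i,n}\in\mathbb R^{p_i}$.

**Definition 1 (Uncorrelated Probing).** The sequences are *uncorrelated* if, as $n\to\infty$,
$$\frac1n\sum_{l<n}\eta_{j,l}\chi_{i,l}^T\to\begin{cases}I,&j=i,\\0,&j\ne i.\end{cases}$$

There are two simple constructions. Each agent may draw its $\eta_{i,n}$ independently and uniformly from the part of $U_i$ in the unit ball. Alternatively, each may repeat a list of points that affinely spans $\mathbb R^{p_i}$, with different agents using distinct primes as list lengths. In both cases take $\chi_{i,n}=\Sigma_i^{-1}(\eta_{i,n}-\bar\eta_i)$, where $\bar\eta_i$ and $\Sigma_i$ are the agent's own mean and covariance.

The first construction is almost surely uncorrelated, by the strong law of large numbers. The second is uncorrelated by the Chinese remainder theorem. We fix uncorrelated sequences from now on, so all further arguments are deterministic.

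## V. Equations of Motion and Team Capacity

### A. Rigid Body Dynamics

The Newton–Euler equations, written at the measurement point, are
$$\begin{bmatrix}R^T\ddot x\\\dot\omega\end{bmatrix}=f(R,\omega)+\sum_iB_iu_i,\qquad B_i=\Lambda G_i.\tag{4}$$
Here $f_\omega(\omega)=J^{-1}(J\omega\times\omega)$ and
$$f=\begin{bmatrix}R^Tg+f_\omega\times r_p+\omega\times(\omega\times r_p)\\f_\omega\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I/m&-r_p^\times J^{-1}\\0&J^{-1}\end{bmatrix}.$$
A subscript $\omega$ will always select the last three entries of a vector in $\mathbb R^6$. Since $\omega^TJf_\omega(\omega)=0$, there is a constant $C$ with
$$\tfrac{d}{dt}|\omega|_J\le C\sum_i|u_i|.\tag{5}$$

The desired trajectory requires the wrench $w_d=\Lambda^{-1}c_d$, where
$$c_d=(R_d^T\ddot x_d,\ \dot\omega_d)-f(R_d,\omega_d).$$

### B. The Capacity and its Properties

The capacity is the convex set $\mathcal W=G_1U_1+\dots+G_NU_N$.

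**Assumption 1.** The signals $x_d,\dot x_d,\ddot x_d,\omega_d,\dot\omega_d$ are bounded, and $\ddot x_d,\dot\omega_d$ are Lipschitz. In particular, $c_d$ is bounded and Lipschitz.

**Assumption 2 (Strict Feasibility).** For some $\epsilon_0>0$ and $t_*\ge0$, the ball of radius $\epsilon_0$ about $w_d(t)$ lies in $\mathcal W$ for all $t\ge t_*$.

**Assumption 3.** The origin is interior to $\{M:(F,M)\in\mathcal W\text{ for some }F\}$.

The agents know neither $\epsilon_0$ nor $t_*$. Assumption 3 holds as soon as one agent has a rigid grasp and a positive torque limit. We do not assume that the team can support the payload's weight in every attitude.

For $t\ge t_*$, the optimal load distribution is
$$u^*(t)=\arg\min\Big\{\sum_i|u_i|^2:\ u_i\in U_i,\ \sum_iG_iu_i=w_d(t)\Big\}.\tag{6}$$
We study it through the dual function
$$\Phi(y)=\sum_i\max_{u\in U_i}\big(y^TB_iu-\tfrac12|u|^2\big),\qquad y\in\mathbb R^6.$$
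The $i$th maximum is attained at $\Pi_i(B_i^Ty)$. The function $\Phi$ is convex, satisfies $\Phi(0)=0$, and has the Lipschitz gradient
$$\nabla\Phi(y)=\sum_iB_i\Pi_i(B_i^Ty).$$
Thus $\nabla\Phi(y)$ is the acceleration the team produces when every agent responds optimally to the price $y$.

**Lemma 1.** Under Assumptions 1–3, there are $\epsilon,K>0$ such that
$$\Phi(y)-y^Tc_d(t)\ge2\epsilon|y|-K\quad\text{for }y\in\mathbb R^6,\ t\ge t_*,\tag{7}$$
$$\Phi(y)\ge2\epsilon|y|-K\quad\text{for }y=(0,y_\omega).\tag{8}$$
For $t\ge t_*$, the left side of (7) has a minimizer $y^*(t)$ with $|y^*(t)|\le K/(2\epsilon)$. Its excess $\Delta(y,t)$ over the minimum satisfies
$$\tfrac12\sum_i|\Pi_i(B_i^Ty)-u_i^*(t)|^2\le\Delta(y,t)\le|y-y^*(t)|\,|\nabla\Phi(y)-c_d(t)|.\tag{9}$$

The proof is in the Appendix.

## VI. Decentralized Adaptive Tracking under Actuator Limits

The agents agree in advance on three things:

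- a number $L_0\ge1$;
- a $C^1$ function $\mu(t)\ge0$ with $0\le\dot\mu\le(1+\mu)/8$;
- a smooth nonincreasing function $\psi$ on $[0,\infty)$, with $\psi(0)=1$, $\psi'(0)=0$, and $\psi=0$ on $[1,\infty)$.

The controller runs in *attempts*, each with a constant level $L\ge1$. During an attempt we set $\kappa(t)=L+\mu(t)$, so that $0\le\dot\kappa\le\kappa/8$.

Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on the body, the team, the desired trajectory, the probing sequences and $\psi$. They do not depend on the initial state, the attempt, $L$ or $\mu$.

### A. Proposed Control and Adaptation Laws

The sampling instants are $t_0=0$ and $t_{k+1}=t_k+h_k$, where $h_k=\kappa_k^{-5}$. A subscript $k$ denotes a value at $t_k$, and *period $k$* is $[t_k,t_{k+1})$. From a composite error $s_k\in\mathbb R^6$, defined below, agent $i$ forms the price and its nominal input,
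$$y_k=-\kappa_k^2s_k,\qquad v_{i,k}=\Pi_i\big(\operatorname{sat}_{\kappa_k}(\hat B_{i,k}^Ty_k)\big),\tag{10}$$
where $\hat B_{i,k}$ is its estimate of $B_i$.

Let $n$ be the number of periods already completed in the current attempt. On the three successive thirds of period $k$, agent $i$ applies
$$v_{i,k},\qquad(1-\kappa_k^{-1})v_{i,k},\qquad(1-\kappa_k^{-1})v_{i,k}+\kappa_k^{-1}\eta_{i,n}.\tag{11}$$
By convexity, each of these inputs lies in $U_i$ and has norm at most $\kappa_k$.

Let $\alpha^{(j)}$ be the increment of $(R_k^T\dot x,\omega)$ over the $j$th third, divided by $h_k/3$. Every agent computes
$$\hat b_k=\kappa_k(\alpha^{(1)}-\alpha^{(2)}),\qquad z_k=\kappa_k(\alpha^{(3)}-\alpha^{(2)}).$$
The first quantity estimates the team's contribution $b_k=\sum_iB_iv_{i,k}$. The second estimates the joint effect of the probes, from which agent $i$ extracts its own part by the adaptation law
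$$\hat B_{i,k+1}=\hat B_{i,k}+\frac1{n+1}\big(z_k\chi_{i,n}^T-\hat B_{i,k}\big).\tag{12}$$
Every attempt begins with $n=0$ and $\hat B_i=0$.

### B. Composite Error and Restarts

An attempt passes through four modes. Each defines the composite error $s$ and a pose error $\rho$. Modes change only at sampling instants. We write $T$ for the time at which the current mode began, and $\tau=t-T$. We set $S=I$ in the last mode and $S=\operatorname{diag}(0_3,I_3)$ in the others.

*1) Probe.* Here $s=0$ and $\rho=0$. The mode ends once $n\ge L$.

*2) Despin.* Here $\rho=0$, and $s$ starts from zero and obeys
$$s_{k+1}=s_k+h_kS(\hat b_k-c_k),\qquad c_k=\big(0,\,-L^{-1/2}\omega_k/|\omega_k|\big).\tag{13}$$
The mode ends once $|\omega_k|\le1/L$, which may happen immediately. A deceleration parallel to $\omega$ removes energy whatever $J$ may be.

*3) Align.* Let $\Omega=R(T)\omega(T)$. By a fixed common rule, choose $\phi$ with $|\phi|\le\pi$ and $\exp(\phi^\times)=R(T)R_d(T)^T$. The body follows the virtual attitude $R_r=Q\,R_d(\sigma)$, where
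$$\begin{aligned}Q&=\exp\big(\tau\psi(\tau)\Omega^\times\big)\exp\big(\psi(\tau/L^2)\phi^\times\big),\\\sigma&=t-L(1-e^{-\tau/L})\,\psi(\tau/L^2).\end{aligned}\tag{14}$$
Since $T\le\sigma\le t$, no preview is needed. At $\tau=0$ we have $(R_r,\omega_r)=(R,\omega)$. The mode ends once $\tau\ge L^2$, at which point $(R_r,\omega_r)=(R_d,\omega_d)$. In this mode we set $\tilde x=0$.

*4) Track.* Let $a_0$ and $a_1$ be the values of $x-x_d$ and $\dot x-\dot x_d$ at $T$, and let $D=L(1+|a_0|+|a_1|)$. Set $R_r=R_d$ and $\tilde x=x-x_r$, where
$$x_r=x_d+(a_0+\tau a_1)\psi(\tau/D).\tag{15}$$

In the last two modes, with $R_e=R_r^TR$,
$$s=\begin{bmatrix}R^T(\dot{\tilde x}+\tilde x)\\\omega-\omega_r+\mathbb P_a(R_e)^\vee\end{bmatrix},\qquad\rho=|\tilde x|+\vartheta(R_e).\tag{16}$$

At each sampling instant, before any change of mode, the agents test that
$$|\omega_k|\le L,\qquad|s_k|+\rho_k\le L\kappa_k^{-2},\tag{17}$$
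and that Despin has not lasted longer than $L^2$. If a test fails, they *restart*: a new attempt begins at once, with level $\max\{2L,|\omega_k|^2\}$. The first attempt has level $\max\{L_0,|\omega(0)|^2\}$.

Every attempt therefore starts with $|\omega|\le\sqrt L$. A change of mode either resets $s$ and $\rho$ to zero or leaves them unchanged, so (17) holds at the start of every period. In every mode, $y_k=Sy_k$. The level, mode, sampling instants and price depend only on common data, so all agents compute the same values.

### C. System Behavior during One Attempt

Assumptions 1–3 are in force throughout this subsection. The virtual trajectory demands the acceleration
$$c=\begin{cases}(0,\ \dot\omega_r-f_\omega(\omega_r))&\text{in Align},\\(R_r^T\ddot x_r,\ \dot\omega_r)-f(R_r,\omega_r)&\text{in Track}.\end{cases}$$
In these two modes, let $c_k$ be the mean of $c$ over period $k$. The next lemma, proved in the Appendix, says that all demands are feasible when $L$ is large.

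**Lemma 2.** The signals $\omega_r$, $\dot\omega_r$, $\ddot x_r$ and $c_k$ are $O(1)$. If $L$ is large enough, then in Despin, Align and Track,
$$y^T(\nabla\Phi(y)-c_k)\ge\epsilon|y|-K\quad\text{whenever }y=Sy.\tag{18}$$

We next show that the estimator works regardless of the agents' nominal inputs. Let $\delta_k=\max_i|\hat B_{i,k}-B_i|$.

**Lemma 3.** Throughout every period $k$,
$$\omega=O(\kappa_k),\qquad|\ddot x|+|\dot\omega|=O(\kappa_k^2),\qquad f(R,\omega)=f(R_k,\omega_k)+O(\kappa_k^{-2}).$$
Moreover, $\hat b_k=b_k+O(\kappa_k^{-1})$. There is a nonincreasing function $\varpi$, tending to zero and independent of the attempt, such that for $n\ge1$,
$$\delta_k\le\varpi(n)+\frac Cn\sum_{l=k-n}^{k-1}\kappa_l^{-1}.\tag{19}$$

*Proof.* We have $|\omega_k|\le\kappa_k$, $|u_i|\le\kappa_k$ and $h_k\le1$. The first bound then follows from (5), and the second from (4). Since $f$ is a linear function of $R$ plus a quadratic function of $\omega$, its time derivative is $O(\kappa_k^3)$. This gives the third bound.

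We also have $R_k^TR=I+O(h_k\kappa_k)$. If $u_i^{(j)}$ denotes the input on the $j$th third, integrating (4) therefore gives
$$\alpha^{(j)}=f(R_k,\omega_k)+\sum_iB_iu_i^{(j)}+O(\kappa_k^{-2}).$$
Taking differences and using (11),
$$\hat b_k=b_k+O(\kappa_k^{-1}),\qquad z_k=\sum_jB_j\eta_{j,n}+O(\kappa_k^{-1}).$$
By (12), $\hat B_{i,k}=\frac1n\sum_{l<n}z_{k-n+l}\chi_{i,l}^T$. Definition 1 gives $\frac1n\sum_{l<n}\sum_jB_j\eta_{j,l}\chi_{i,l}^T\to B_i$, and (19) follows. ∎

The payload's motion now carries out gradient descent on the dual function, although no agent can evaluate that function. In the one-step relations below, values at $t_{k+1}$ are taken before any restart or change of mode.

**Lemma 4.** Fix $Y>0$, and allow constants to depend on $Y$. Consider a period outside Probe with $|y_k|\le Y$, $\delta_k\le1$ and $\kappa_k$ sufficiently large. Throughout this period,
$$u_i=v_{i,k}+O(\kappa_k^{-1}),\qquad v_{i,k}=\Pi_i(B_i^Ty_k)+O(\delta_k).\tag{20}$$
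With $\gamma_k=\kappa_k^{-3}$,
$$y_{k+1}=y_k-\gamma_k\big[S(\nabla\Phi(y_k)-c_k)+O(\delta_k+\kappa_k^{-1})\big].\tag{21}$$
In Align and Track, moreover, $\dot s=O(1)$, and $\tilde x$, $\dot{\tilde x}$, $\vartheta(R_e)$ and $\omega-\omega_r$ are $O(\kappa_k^{-1})$.

*Proof.* Since $|\hat B_{i,k}^Ty_k|\le(|B_i|+1)Y$, the map $\operatorname{sat}_{\kappa_k}$ in (10) is inactive and $v_{i,k}=O(1)$. This gives (20), and hence $b_k=\nabla\Phi(y_k)+O(\delta_k)$.

We claim that
$$s_{k+1}=s_k+h_k\big[S(b_k-c_k)+O(\kappa_k^{-1})\big].\tag{22}$$
In Despin this follows from (13) and Lemma 3.

In Align and Track, (17) gives $|s_k|+\rho_k\le\kappa_k^{-1}$. Thus $\tilde x$, $\dot{\tilde x}$, $\vartheta(R_e)$ and $\omega-\omega_r$ are $O(\kappa_k^{-1})$ at $t_k$. By Lemmas 2 and 3 they change by $O(\kappa_k^{-3})$ during the period, so these bounds persist. It follows that $\omega=O(1)$ and $f(R,\omega)=f(R_r,\omega_r)+O(\kappa_k^{-1})$, while (2) gives $\dot R_e=O(\kappa_k^{-1})$. Differentiating (16) and using (4) now yields
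$$\dot s=S\Big(\sum_iB_iu_i-c\Big)+O(\kappa_k^{-1}).$$
This is $O(1)$, and its integral gives (22).

Finally, multiply (22) by $-\kappa_{k+1}^2=-\kappa_k^2(1+O(h_k))$. Since $h_k=\gamma_k\kappa_k^{-2}$, we obtain (21). ∎

**Theorem 1.** Under Assumptions 1–3 and uncorrelated probing, there is $L_*\ge1$ such that no attempt with $L\ge L_*$ is ever restarted. The number $L_*$ is independent of $L_0$, of $\mu$, and of the time and state at which the attempt begins.

*Proof.* We bound the tested quantities from the start of the attempt up to and including its first failed test, if there is one. For large $L$, these bounds show that every test is passed. Here $o(1)$ denotes a quantity that tends to zero uniformly as $L\to\infty$.

*Probe.* This mode lasts at most $(L+1)L^{-5}\le2$, and its inputs have norm at most $1$. By (5), $|\omega|=O(\sqrt L)$, so its tests are passed. Afterwards $n\ge L$, and (19) gives $\delta_k=o(1)$ for the rest of the attempt.

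*The price.* Let $Y=1+(K+1)/\epsilon$. We show by induction that $|y_k|\le Y$. The price is zero during Probe, and a change of mode does not increase its norm. If $|y_k|\le Y-1$, then (21) gives $|y_{k+1}|\le Y-1+O(\gamma_k)\le Y$. If $Y-1\le|y_k|\le Y$, then $\epsilon|y_k|-K\ge1$, so (18) and (21) give
$$|y_{k+1}|^2\le|y_k|^2-2\gamma_k(1-o(1))\le|y_k|^2.$$

*Despin.* The second test in (17) is passed if $L\ge Y$. Put $\zeta_k=\omega_k-(s_k)_\omega$, so that $|\zeta_k-\omega_k|\le YL^{-2}$. Suppose inductively that $|\zeta_k|_J$ is at most its value at the start of the mode, which is $O(\sqrt L)$. By (4), (13), (20) and Lemma 3,
$$\zeta_{k+1}=\zeta_k+h_kd_k,\qquad d_k=f_\omega(\omega_k)-L^{-1/2}\frac{\omega_k}{|\omega_k|}+O(L^{-1}).\tag{23}$$
In this mode $|\omega_k|>1/L$, so $|\zeta_k|\ge1/(2L)$. Replacing $\omega_k$ by $\zeta_k$ changes each of the first two terms of $d_k$ by $O(L^{-3/2})$.

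We now apply the inequality
$$|\zeta+hd|_J\le|\zeta|_J+h\frac{\zeta^TJd}{|\zeta|_J}+\frac{h^2|d|_J^2}{2|\zeta|_J}.$$
Since $d_k=O(L)$, its last term is $O(h_k^2L^3)=O(h_kL^{-2})$. Let $\lambda$ be the least eigenvalue of $J$. Using $\zeta^TJf_\omega(\zeta)=0$ and $|\zeta|_J\ge\sqrt\lambda\,|\zeta|$, we obtain
$$|\zeta_{k+1}|_J\le|\zeta_k|_J-h_k\big(\sqrt{\lambda/L}-O(L^{-1})\big)\le|\zeta_k|_J-\tfrac12h_k\sqrt{\lambda/L}.$$
This closes the induction. Hence $|\omega_k|=O(\sqrt L)$ and the mode lasts a time $O(L)$, so its other two tests are passed as well.

*Align and Track.* Lemmas 2 and 4 give $\omega=O(1)$, so the first test in (17) is passed. They also give $\vartheta(R_e)\le\pi/2$. Since $|y_k|\le Y$ and $\dot s=O(1)$, we have $\kappa^2|s|\le Y+1$ at all times in these modes.

Let $\theta$ stand for either $|\tilde x|$ or $\vartheta(R_e)$. Each starts at zero, is continuous across the change of mode, and satisfies $\dot\theta\le-\theta/2+|s|$ almost everywhere, by (3) and (16). Since $\dot\kappa\le\kappa/8$,
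$$\tfrac d{dt}(\kappa^2\theta)\le-\tfrac14\kappa^2\theta+Y+1.$$
Thus $\kappa^2\theta\le4(Y+1)$, and $\kappa^2(|s|+\rho)\le9(Y+1)$. The second test in (17) is passed if $L\ge9(Y+1)$. ∎

### D. Global Tracking and Optimal Load Sharing

We can now state our main result.

**Theorem 2.** Let Assumptions 1–3 hold and let the probing sequences be uncorrelated. For every initial state, the controller (10)–(17) has the following properties.

1. The solution exists for all $t\ge0$, with $u_i(t)\in U_i$ throughout. There are at most $\lceil\log_2L_*\rceil$ restarts. The state, the inputs, the estimates $\hat B_i$ and the price are bounded.
2. Let $L$ be the final level. For all large $k$,
$$E(t_k)\le L\kappa_k^{-2}\le1/L_0,$$
and $E(t)\le L\kappa_k^{-2}+O(\kappa_k^{-3})$ throughout period $k$. If $\mu$ is bounded, then so are the gain $\kappa_k^2$ and the sampling rate $1/h_k$.
3. If $\mu(t)\to\infty$, then $\limsup_{t\to\infty}\mu(t)^2E(t)\le L$, so that $E\to0$. Moreover, for every agent,
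$$\hat B_{i,k}\to B_i,\qquad u_i(t)-u_i^*(t)\to0.$$

*Proof.* The constraints hold by (11). The level starts at $1$ or more and at least doubles at each restart, so Theorem 1 bounds the number of restarts. In the last attempt, $\kappa$ is bounded on bounded time intervals, so $t_k\to\infty$. Lemma 3 excludes escape within a period, and the solution exists for all time.

Every test in the last attempt is passed, whether or not $L\ge L_*$. Probe and Align end by definition, and Despin ends because of its time limit. The attempt therefore reaches Track, and after a further time $D$ we have $(x_r,R_r)=(x_d,R_d)$. From then on, (16) and (17) give
$$E(t_k)\le|s_k|+\rho_k\le L\kappa_k^{-2}.$$
By Lemma 3, $E$ changes by $O(\kappa_k^{-3})$ within a period. This proves part 2, and with Assumption 1 it shows that the state is bounded.

In the last attempt, (17) gives $|y_k|\le L$, and (19) bounds the estimates. The inputs are then bounded by (10) and (11). This proves part 1.

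Now suppose $\mu\to\infty$. The bound on $\mu^2E$ follows from part 2. Since $n\to\infty$ and $\kappa_k\to\infty$, (19) gives $\delta_k\to0$.

It remains to show that the inputs converge. Here we allow constants to depend on $L$. For large $k$, Lemma 4 applies with $Y=L$, $S=I$ and $c_k=c_d(t_k)+O(h_k)$. Put $\Delta_k=\Delta(y_k,t_k)$. The gradient of $\Delta$ in $y$ is $\nabla\Phi(y)-c_d(t)$, which is Lipschitz. Also, $\Delta$ is Lipschitz in $t$, uniformly for $|y|\le L$, because $c_d$ is Lipschitz and $y^*$ is bounded. Since $h_k=o(\gamma_k)$, (21) and (9) give
$$\begin{aligned}\Delta_{k+1}&\le\Delta_k-\gamma_k|\nabla\Phi(y_k)-c_d(t_k)|^2+o(\gamma_k)\\&\le\Delta_k-\gamma_k\Delta_k^2/C+o(\gamma_k).\end{aligned}$$

Fix $r>0$. For large $k$, the sequence $\Delta_k$ drops by at least $\gamma_kr^2/(2C)$ when $\Delta_k\ge r$, and rises by at most $r$ otherwise. Since $\sum_k\gamma_k\ge\sum_kh_k=\infty$, it follows that $\limsup\Delta_k\le2r$. Hence $\Delta_k\to0$.

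Consequently $\Delta(y_k,t)\to0$ uniformly over $t$ in period $k$. The first inequality in (9), together with (20), gives $u_i(t)-u_i^*(t)\to0$. ∎

The function $\mu$ trades accuracy against bandwidth. Arbitrarily slow growth suffices for part 3, while $\mu=e^{t/8}-1$ makes $E$ decay at least as fast as $e^{-t/4}$. No excitation condition is placed on the desired trajectory.

For the grasp matrices in (1), each agent recovers all of its physical parameters. Writing $B_{11},\dots,B_{22}$ for the $3\times3$ blocks of $B_i$, we have
$$J=B_{22}^{-1},\quad r_p^\times=-B_{12}J,\quad(r_p+r_i)^\times=JB_{21},\quad m^{-1}I=B_{11}-B_{12}JB_{21}.$$
In [1], parameter convergence is claimed only for the team average, and only under persistent excitation.

### E. Limits of Any Controller

Assumption 2 cannot be relaxed beyond the boundary of the capacity.

**Theorem 3.** Let Assumption 1 hold. If any locally integrable inputs $u_i(t)\in U_i$ achieve $E\to0$ from some initial state, then $\operatorname{dist}(w_d(t),\mathcal W)\to0$.

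*Proof.* Let $\xi=(R^T\dot x,\omega)$. By (4), $\dot\xi=\bar f(R,\xi)+\Lambda w$, where $\bar f=f-(\omega\times R^T\dot x,\,0)$ is continuous. The desired trajectory satisfies the same equation with $w_d$ in place of $w$.

Since $E\to0$ and $\xi_d$ is bounded, both $\xi-\xi_d$ and $\bar f(R,\xi)-\bar f(R_d,\xi_d)$ tend to zero. Hence $\int_t^{t+\tau}(w-w_d)\to0$ for each fixed $\tau>0$. On this interval, the mean of $w$ lies in the closure of $\mathcal W$, and the mean of $w_d$ is within $C\tau$ of $w_d(t)$. So $\limsup\operatorname{dist}(w_d(t),\mathcal W)\le C\tau$ for every $\tau>0$. ∎

Some means of telling the agents apart is also necessary. Take $m=1$, $J=I$ and $g=r_p=0$. Let two agents grasp rigidly at $(\pm1,0,0)$, each with force limit $1$ and torque limit $1/10$ in norm. The trajectory $x_d=0$, $\omega_d=(0,0,\sin t)$ requires the torque $(0,0,\cos t)$. The forces $\pm(0,\frac12\cos t,0)$ produce it with room to spare, so Assumptions 1–3 hold.

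If the two agents run the same deterministic law on the same data, then $u_1=u_2$ and the total torque is at most $1/5$. Theorem 3, applied to a single agent with matrix $G_1+G_2$, shows that they cannot track. The bound $1/5$ also applies if each agent supplies a fixed fraction of $w_d$, as in the nominal allocation of [1], because each must then apply zero force.

### F. Agent Failure and Measurement Error

**Corollary 1.** Suppose that agents fail at finitely many instants, their inputs becoming zero without notice. If the survivors satisfy the hypotheses of Theorem 2, then its conclusions hold for them. Here $L_*$ is the largest threshold among the successive teams, and each failure instant adds at most one restart.

*Proof.* Since $0\in U_i$, each earlier team has at least the capacity of the survivors, so Theorem 1 applies to it. An attempt with $L\ge L_*$ can therefore end only if a failure occurs during it. In the last attempt, failures affect only finitely many terms of the average (12), which changes neither its boundedness nor its limit. The rest of the proof of Theorem 2 is unchanged. ∎

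**Corollary 2.** Under the hypotheses of Theorem 2, take $\mu=0$. Suppose that all agents receive the same erroneous measurement of $(x,R,\dot x,\omega)$, with attitude in $SO(3)$ and error at most $\nu$. There is $\nu_0>0$, which may also depend on $L_0$ and $|\omega(0)|$, such that for $\nu\le\nu_0$ part 1 holds with a possibly larger $L_*$, and
$$\limsup_{t\to\infty}E(t)\le L_0^{-1}+O(L_0^{-3}).$$

*Proof.* Consider an attempt with $\nu\le L^{-7}=h_kL^{-2}$. The errors change each $\alpha^{(j)}$ by $O(L^{-2})$, so Lemma 3 still holds. Lemma 2 holds for the virtual trajectory built from measured values.

The measured and true values of $\omega$, and of $s$ and $\rho$ in (16), differ by $O(\nu)=O(h_kL^{-2})$. This is absorbed by the remainders in (21)–(23), which therefore hold for the measured values. In the last step of Theorem 1, the true $\kappa^2\theta$ starts at $O(L^{-5})$ instead of zero, and still stays below $4(Y+1)$. So Theorem 1 holds for such attempts, with a possibly larger $L_*$.

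By Lemma 3, an attempt with $L<L_*$ can only end with measured $|\omega|=O(L_*)$. Put
$$\bar L=\max\{L_0,\ (|\omega(0)|+1)^2,\ CL_*^2\},\qquad\nu_0=\bar L^{-7},$$
with $C$ large enough. By induction, every attempt has $L\le\bar L$, and hence $\nu\le L^{-7}$. The proof of parts 1 and 2 now applies, with an additional error $O(\nu)$. ∎

## VII. Concluding Remarks

We have studied a frictionless rigid payload carried by agents with convex input limits and a common state measurement. If the team can apply a small torque in every direction, it can track every smooth, bounded, strictly feasible trajectory from every initial state, with no model and no further communication. With growing gain and sampling rate, the tracking is asymptotically exact and the load is shared optimally. A central controller with an exact model can do better only for trajectories whose wrench approaches the boundary of the capacity.

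That boundary case remains open. We also do not know whether exact tracking throughout the interior of the capacity is possible with a smooth controller of bounded gain. Our exponents were chosen to keep the proofs short, and the resulting sampling rates and noise tolerance are conservative. A practical design would also need to limit the drift in position before Track begins, and to account for friction and actuator dynamics.

## References

[1] P. Culbertson, J.-J. Slotine, and M. Schwager, "Decentralized adaptive control for collaborative manipulation of rigid bodies," *IEEE Trans. Robot.*, 37(6), 2021. arXiv:2005.03153.

[2] Y.-H. Liu and S. Arimoto, "Decentralized adaptive and nonadaptive position/force controllers for redundant manipulators in cooperations," *Int. J. Robot. Res.*, 17(3), 1998.

[3] C. K. Verginis, M. Mastellaro, and D. V. Dimarogonas, "Robust cooperative manipulation without force/torque measurements: Control design and experiments," arXiv:1710.11088.

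[4] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators," *Int. J. Robot. Res.*, 6(3), 1987.

[5] L. Gao, K. Aubert, D. Saldaña, C. Danielson, and R. Fierro, "Decentralized adaptive aerospace transportation of unknown loads using a team of robots," arXiv:2407.08084.

[6] A. Franchi, A. Petitti, and A. Rizzo, "Distributed estimation of state and parameters in multi-agent cooperative load manipulation," arXiv:1602.01891.

[7] T. Fan, H. Weng, and T. Murphey, "Decentralized and recursive identification for cooperative manipulation of unknown rigid body with local measurements," arXiv:1709.01555.

[8] M. Sombolestan and Q. Nguyen, "Hierarchical adaptive control for collaborative manipulation of a rigid object by quadrupedal robots," *Proc. IEEE/RSJ IROS*, 2023.

[9] S. S. Tohidi, Y. Yildiz, and I. Kolmanovsky, "Model reference adaptive control allocation for constrained systems with guaranteed closed loop stability," arXiv:1909.10036.

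[10] L. Martins, C. Cardeira, and P. Oliveira, "Robust global position and heading tracking on SE(3) via saturated hybrid feedback," arXiv:2603.18069.

[11] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449.

[12] T. Berger, "Input-constrained funnel control of nonlinear systems," arXiv:2202.05494.

[13] L. Yan, T. Stouraitis, and S. Vijayakumar, "Decentralized ability-aware adaptive control for multi-robot collaborative manipulation," *IEEE Robot. Autom. Lett.*, 2021.

[14] S. H. Low and D. E. Lapsley, "Optimization flow control I: Basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, 7(6), 1999.

[15] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 37(12), 1992.

[16] J. C. Spall, "Multivariate stochastic approximation using a simultaneous perturbation gradient approximation," *IEEE Trans. Autom. Control*, 37(3), 1992.

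[17] H.-F. Chen and L. Guo, *Identification and Stochastic Adaptive Control*. Birkhäuser, 1991.

[18] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, 48(5), 2003.

[19] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," *Proc. IEEE CDC*, 2019.

[20] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, 31(12), 1986.

[21] J. M. Hollerbach, "Dynamic scaling of manipulator trajectories," *J. Dyn. Syst. Meas. Control*, 106(1), 1984.

[22] G. C. Gómez-Cortés, F. Castaños, and J. Dávila, "Sliding motions on SO(3), sliding subgroups," *Proc. IEEE CDC*, 2019.

## Appendix: Proofs of Feasibility Properties

*Proof of Lemma 1.* Since $\Lambda$ is invertible, for small $\epsilon$ the ball of radius $4\epsilon$ about $c_d(t)$ lies in $\Lambda\mathcal W=\sum_iB_iU_i$ for all $t\ge t_*$. Let $\mathcal C$ be the closure of $\{c_d(t):t\ge t_*\}$, which is compact.

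For each $c\in\mathcal C$ and unit vector $d$, choose $u_i\in U_i$ with $\sum_iB_iu_i=c+3\epsilon d$. These inputs satisfy
$$d'^T\Big(\sum_iB_iu_i-c'\Big)>2\epsilon$$
for all $(c',d')$ near $(c,d)$. By compactness, finitely many choices of inputs cover all pairs. Let $K>0$ bound $\frac12\sum_i|u_i|^2$ over these choices. Substituting the choice that covers $(c_d(t),y/|y|)$ into the definition of $\Phi$ gives (7).

The angular part of $\Lambda(F,M)$ is $J^{-1}M$. By Assumption 3, after reducing $\epsilon$ if necessary, for each unit vector $d=(0,d_\omega)$ there are inputs with $(\sum_iB_iu_i)_\omega=3\epsilon d_\omega$. The same covering argument gives (8), after increasing $K$.

By (7), the function $\Phi(y)-y^Tc_d$ is coercive. It vanishes at $0$, so it has a minimizer $y^*$ with $|y^*|\le K/(2\epsilon)$. Since $\nabla\Phi(y^*)=c_d$, the inputs $\Pi_i(B_i^Ty^*)$ are feasible for (6). They maximize $y^{*T}\sum_iB_iu_i-\frac12\sum_i|u_i|^2$, whose first term is constant on the feasible set. They therefore equal $u_i^*$, and the minimum of $\Phi(y)-y^Tc_d$ is $-\frac12\sum_i|u_i^*|^2$.

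Each function maximized in the definition of $\Phi$ is 1-strongly concave, so
$$\Phi(y)\ge y^Tc_d-\tfrac12\sum_i|u_i^*|^2+\tfrac12\sum_i|\Pi_i(B_i^Ty)-u_i^*|^2.$$
This is the first inequality in (9). The second follows from convexity, which gives $\Delta(y,t)\le(y-y^*)^T(\nabla\Phi(y)-c_d)$. ∎

*Proof of Lemma 2.* Convexity and $\Phi(0)=0$ give $y^T\nabla\Phi(y)\ge\Phi(y)$. It therefore suffices to show that
$$\Phi(y)-y^Tc\ge\epsilon|y|-K\quad\text{whenever }y=Sy\tag{24}$$
holds at each instant, since (24) is preserved by averaging $c$.

*Despin.* Here $|c_k|=L^{-1/2}$, so (24) follows from (8) once $L\ge\epsilon^{-2}$.

*Align.* Put $\beta=1-e^{-\tau/L}\in[0,1)$. With $\psi$ and $\psi'$ evaluated at $\tau/L^2$, (14) gives
$$\dot\sigma=\beta+e^{-\tau/L}(1-\psi)-L^{-1}\beta\psi'.$$
Since $1-\psi\le C\tau/L^2$, we have $\dot\sigma=\beta+O(1/L)$. Differentiating again gives $\ddot\sigma=O(1/L)$. Because $|\Omega|\le1/L$ and $|\phi|\le\pi$, both $\dot Q$ and $\ddot Q$ are $O(1/L)$. From
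$$\omega_r=\dot\sigma\,\omega_d(\sigma)+R_d(\sigma)^T(Q^T\dot Q)^\vee$$
we obtain
$$\omega_r=\beta\omega_d(\sigma)+O(1/L),\qquad\dot\omega_r=\beta^2\dot\omega_d(\sigma)+O(1/L).$$
These are $O(1)$. Since $f_\omega$ is homogeneous of degree two,
$$c=\beta^2Sc_d(\sigma)+O(1/L).$$

If $\sigma\ge t_*$, add $\beta^2$ times (7) to $1-\beta^2$ times (8). This gives (24) once the remainder $O(1/L)$ is below $\epsilon$.

If $\sigma<t_*$, we use $\tau/L=-\log(1-\beta)\ge\beta+\beta^2/2$ to get $\sigma\ge\tau-L\beta\ge L\beta^2/2$. Then $\beta^2\le2t_*/L$, so $c=O(1/L)$, and (24) follows from (8) for large $L$.

*Track.* By (15), $\ddot x_r-\ddot x_d$ vanishes for $\tau\ge D$. For $\tau\le D$,
$$|\ddot x_r-\ddot x_d|\le C\Big(\frac{|a_1|}D+\frac{|a_0|+D|a_1|}{D^2}\Big)=O(1/L).$$
Thus $\ddot x_r=O(1)$ and $c=c_d(t)+O(1/L)$. This mode begins no earlier than time $L^2$, which exceeds $t_*$ for large $L$. Hence (24) follows from (7). ∎
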